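\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}

\newcommand{\D}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\IMM}{\mathrm{IMM}}

\begin{document}

\title{\bf Lower Bounds for the Joint Laplace Transform of the Services in a Busy Period of an M/G/1 Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the joint Laplace transform of the service times in a busy period of an M/G/1 queue conditioned to contain $n+1$ customers. For exponential services, Draief and Mairesse wrote it as a sum over Dyck paths. We ask how far such a sum can be simplified. We prove that, unless the services are deterministic, every expression of the transform by a bounded nesting of sums, products and holomorphic functions of boundedly many arguments has size superpolynomial in $n$. We then remove the bound on the nesting, for service laws with a rational Laplace transform. In that case, which includes the M/M/1 queue, the joint transform has rational formulas of polynomial size if and only if the generic determinant does.
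\end{abstract}

\renewcommand\abstractname{R\'esum\'e}
\begin{abstract}
On consid\`ere la transform\'ee de Laplace jointe des services dans une p\'eriode d'activit\'e \`a $n+1$ clients d'une file M/G/1. Si les services ne sont pas d\'eterministes, toute expression de profondeur born\'ee de cette transform\'ee, form\'ee de sommes, de produits et de fonctions holomorphes d'arit\'e born\'ee, est de taille superpolynomiale en $n$. Si la loi de service a une transform\'ee rationnelle, la transform\'ee jointe admet des formules rationnelles de taille polynomiale si et seulement s'il en est de m\^eme du d\'eterminant g\'en\'erique.
\end{abstract}

\smallskip

{\noindent\bf AMS classification (2020):} 60K25, 68Q17, 05A15.

\section{Introduction}

In the M/G/1 queue, customers arrive according to a Poisson process and are served one at a time, in their order of arrival, with i.i.d. service times. The services cease to be independent once we know that they form a busy period with exactly $n+1$ customers. For the M/M/1 queue, Draief and Mairesse \cite{DM} determined their joint law. In particular, they expressed its Laplace transform through a polynomial $R_n$ having one monomial for each Dyck path of length $2n$.

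There are exponentially many such paths. Sums over Dyck paths often collapse to a product, or to a short sum of products, and one may hope for such a formula here, perhaps for some other service law. Our aim is to find out whether one exists.

We first consider expressions made of a bounded number of nested sums, products and special functions, where a special function is any holomorphic function of boundedly many arguments (Section 2). For deterministic services the transform is a single exponential. For \emph{every other} service law, we prove that such an expression has size at least $n^{(\log n)^c}$ for large $n$, where $c>0$ depends on the depth of nesting. This needs no moment condition and no unproved hypothesis. The transform is an entry of a product of $n$ operators, and moving the parameters of two successive customers in opposite directions perturbs the product, to first order, by an operator of rank one (Section 3). We show that the interactions between well separated perturbations can be adjusted independently of each other. This lets us encode a product of generic matrices (Section 4).

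We then allow any depth of nesting, for service laws with a rational Laplace transform, such as phase-type laws. We prove that the joint transform has rational formulas of polynomial size if and only if the generic determinant does, and that the same holds for $R_n$ (Section 5). The determinant is conjectured to have no such formulas. This gives a precise form to a remark in the introduction of \cite{DM}, where the authors argue that recording the ascents of a Dyck path by horizontal position is a non-commutative problem, much less tractable than recording them by height as in \cite{Fl,FG}. The generating polynomial by heights does have formulas of polynomial size. In terms of formula size, the remark is therefore equivalent to the conjecture on the determinant.

The polynomial that gives the joint \emph{density} in \cite{DM} is the volume polynomial of Pitman and Stanley \cite{PS}. Here we study only the transform, for which we know of no published lower bound. The closest work is that of Chaugule et al.\ \cite{CKL}, who show that certain Schur polynomials are as hard as the determinant for formulas. From them we take the idea of combining a Jacobian computation with a Taylor expansion. In the other direction, Andrews and Wigderson \cite{AW} give formulas of bounded depth and polynomial size for several structured determinants, such as the resultant. Dyck polynomials in non-commuting variables, with several types of brackets, are studied in \cite{AJR}; our variables commute. Our unconditional bound is a reduction to the theorem of Limaye, Srinivasan and Tavenas \cite{LST} on matrix products, in the form given by Andrews and Forbes \cite{AF}. What is new here is the two reductions.

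\section{Formulas for the Services}

Let $\lambda>0$ be the arrival rate. Let $\sigma$ be a generic service time, with $0<\sigma<\infty$ almost surely, and set $\Psi(s)=\E[e^{-s\sigma}]$. Consider the busy period $B$ started by a customer who finds the queue empty. Denote by $|B|$ its number of customers and by $\sigma_0,\sigma_1,\dots$ their services. We study
\[
\Psi_n(s_0,\dots,s_n)=\E\bigl[e^{-(s_0\sigma_0+\dots+s_n\sigma_n)}\bigm| |B|=n+1\bigr].
\]
The conditioning event has positive probability, and stability of the queue plays no role.

An \emph{expression of arity $\kappa$} is a finite directed acyclic graph with one output vertex. Its sources carry variables or complex constants. Each other vertex applies one of the following operations to its predecessors:
\begin{itemize}
\item a sum or a product, with any number of arguments;
\item a holomorphic function defined on an open subset of $\C^j$, for some $j\le\kappa$.
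\end{itemize}
The \emph{size} is the number of edges and the \emph{depth} is the length of a longest path. The expression \emph{represents} $\Psi_n$ if, on some non-empty open subset of $(0,\infty)^{n+1}$, all its operations are defined and its output equals $\Psi_n$. The constants and the functions may depend in any way on the vertex, on $n$ and on the queue. Thus quotients, roots, exponentials, Gamma and Bessel functions, and all the derivatives of $\Psi$ are allowed. A displayed formula built from such functions and a fixed number of signs $\sum$ and $\prod$, each running over polynomially many indices, has bounded depth and polynomial size.

If $\sigma$ is a constant, then $\Psi_n=\exp(-\sigma\sum_i s_i)$. This is the only case in which such a formula exists.

\begin{thm}\label{th-main}
For every $\Delta$ there is $c>0$ with the following property. Fix $\kappa$, $\lambda$ and a service law which is not a point mass. For all $n$ large enough, every expression of arity $\kappa$ and depth at most $\Delta$ which represents $\Psi_n$ has size at least $n^{(\log n)^c}$.
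\end{thm}

A \emph{circuit} is an expression that uses only sums and products. A \emph{formula} is an expression whose graph is a tree and that uses only sums, products and quotients. Its depth is not restricted.

\begin{thm}\label{th-det}
Fix $\lambda$ and a service law for which $\Psi$ is a rational function. Then $\Psi_n$ has formulas of size polynomial in $n$ if and only if the determinant of an $n\times n$ matrix of variables has formulas of size polynomial in $n$.
\end{thm}

We now state the results from algebraic complexity that we use. Let $\IMM_{w,d}$ be the $(1,1)$ entry of $X_1\cdots X_d$, where the $X_j$ are $w\times w$ matrices of distinct variables. For a given finite set of variables, let $\cC(N,\Delta)$ be the set of coefficientwise limits of polynomials computed by circuits of size at most $N$ and depth at most $\Delta$.

\begin{thm}[{\cite{LST}; for limits, \cite[Section 6.1]{AF}}]\label{th-lst}
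For every $\Delta$ there is $c>0$ such that, for $w$ large enough and $d=\lfloor(\log w)/100\rfloor$, the relation $\IMM_{w,d}\in\cC(N,\Delta)$ implies $N\ge w^{d^c}$.
\end{thm}

There are finitely many graphs of a given size, and the coefficients of the output of a circuit are polynomials in its constants. So $\cC(N,\Delta)$ is the closure of a constructible set, and is therefore defined by polynomial equations. This gives the following principle.
\begin{itemize}
\item[(A)] Consider a polynomial of bounded degree whose coefficients depend analytically on a parameter in a connected open subset of $\R^p$. If it belongs to $\cC(N,\Delta)$ for a non-empty open set of parameters, then it does so for all parameters.
\end{itemize}
We also use two classical facts about formulas.
\begin{itemize}
\item[(B)] A polynomial of degree $D$ with a formula of size $N$ has a formula without quotients of size $(N+D)^{O(1)}$ \cite{Br,St}. By interpolation, so does each of its homogeneous parts. See also \cite[Section 2.2]{CKL}.
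\item[(C)] The determinant has formulas of polynomial size if and only if $\IMM_{w,d}$ has formulas of size polynomial in $w$ and $d$; see \cite{Bu}.
\end{itemize}

\section{Dyck Paths and Operators}

A Dyck path of length $2n$ consists of $\alpha_0$ ascents and one descent, then $\alpha_1$ ascents and one descent, and so on. We identify the set $\D_n$ of these paths with the set of sequences $(\alpha_0,\dots,\alpha_{n-1})$ of non-negative integers whose \emph{heights} $h_i=\alpha_0+\dots+\alpha_{i-1}-i$ are non-negative and satisfy $h_n=0$. Set
\begin{equation}\label{eq-phi}
\phi_s(u)=\Psi(s+\lambda-\lambda u)=\sum_{j\ge0}a_j(s)u^j,\qquad
a_j(s)=\E\Bigl[e^{-(s+\lambda)\sigma}\frac{(\lambda\sigma)^j}{j!}\Bigr].
\end{equation}
On formal power series in $u$, define the operators
\[
Sf=\frac{f-f(0)}{u},\qquad T_sf=S(\phi_sf).
\]

\begin{lem}\label{le-path}
We have $\Psi_n=a_0(s_n)L_n(s_0,\dots,s_{n-1})/\p\{|B|=n+1\}$, where
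\begin{equation}\label{eq-L}
L_n=\sum_{\alpha\in\D_n}\prod_{i=0}^{n-1}a_{\alpha_i}(s_i)=(T_{s_{n-1}}\cdots T_{s_0}1)(0).
\end{equation}
\end{lem}

\begin{proof}
Let $\alpha_i$ be the number of arrivals during the service of customer $i$. The pairs $(\sigma_i,\alpha_i)$ are i.i.d., and $\E[e^{-s\sigma_i};\alpha_i=j]=a_j(s)$. We have $|B|=n+1$ exactly when $(\alpha_0,\dots,\alpha_{n-1})\in\D_n$ and $\alpha_n=0$. This gives the sum over $\D_n$. The operator form follows from $T_su^h=\sum_{j:\,h+j\ge1}a_j(s)u^{h+j-1}$.
\end{proof}

By giving $s_n$ a suitable constant value, we turn an expression or a formula for $\Psi_n$ into one for $L_n$, at a constant cost in size and depth. We work with $L_n$ from now on.

The heights never exceed $n$, so $L_n$ is an entry of a product of $n$ matrices of order $n+1$. It thus has an expression of polynomial size and depth $O(\log n)$. Also, by \eqref{eq-L}, the joint transform of any $k$ of the services has an expression of bounded depth and size $n^{O(k)}$. So Theorem \ref{th-main} needs both a restriction on the depth and an unbounded number of services.

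Fix $s_*>0$ with $(s_*+\lambda)\E[\sigma]>1$, where $\E[\sigma]$ may be infinite. Write $\phi=\phi_{s_*}$, $T=T_{s_*}$ and $\psi=-\partial_s\phi_s|_{s=s_*}$. Let $\omega(t)$ be the power series solution of $\omega=t\phi(\omega)$, and define
\begin{equation}\label{eq-b}
b(t)=\frac{\psi(\omega(t))}{\phi(\omega(t))}=\sum_{j\ge0}b_jt^j.
\end{equation}
For exponential services of parameter $\mu$, one finds $b_j=C_j(\lambda\mu)^j/(\lambda+\mu+s_*)^{2j+1}$, where $C_j$ is the $j$-th Catalan number.

The $T_s$ are Toeplitz operators, and the first part of the next lemma is a standard commutator computation for such operators, see \cite{BH}.

\begin{lem}\label{le-rank}
Let $v=S^2\bigl(\phi(0)\psi-\psi(0)\phi\bigr)$. For every series $f$ and every $j\ge2$,
\[
\frac{d}{d\theta}\Big|_{\theta=0}T_{s_*+\theta}T_{s_*-\theta}f=f(0)\,v,
\qquad (T^{j-2}v)(0)=b_j.
\]
\end{lem}

\begin{proof}
For any series $p$ and $q$ we have $S(pS(qf))=S^2(pqf)-q(0)f(0)S^2p$. The derivative in the statement equals $S(\phi S(\psi f))-S(\psi S(\phi f))$, which is therefore $f(0)v$.

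Put $t=u/\phi(u)$, so that $u=\omega(t)$. The series $f_j=\phi\,T^jv$ satisfy $f_{j+1}=(f_j-f_j(0))/t$. Hence
\[
\phi v=\sum_{j\ge0}f_j(0)t^j=\phi(0)\sum_{j\ge0}(T^jv)(0)\,t^j.
\]
The series $\chi=\phi(0)\psi-\psi(0)\phi$ vanishes at $0$, so $u^2v=\chi-\chi'(0)u$. It follows that
\[
t^2\phi v=\frac{u^2v}{\phi}=\phi(0)b(t)-\psi(0)-\chi'(0)t.
\]
We conclude by comparing the coefficients of $t^j$ for $j\ge2$.
\end{proof}

\section{Services with a General Law}

In this section $\sigma$ is not deterministic. Constants may depend on $\lambda$, on $s_*$ and on the law of $\sigma$.

We first show that $(b_j)$ is exponentially close to a moment sequence. The series $\phi$ has positive coefficients and converges for $|u|<u_*=(s_*+\lambda)/\lambda$. For $0\le u<u_*$, the ratio $\psi(u)/\phi(u)$ is the mean of $\sigma$ under the law tilted by $e^{-\lambda(u_*-u)\sigma}$. Its derivative is $\lambda$ times the tilted variance, so
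\begin{equation}\label{eq-var}
(\psi/\phi)'(u)>0.
\end{equation}
This is the only place where we use that $\sigma$ is not deterministic.

The function $u\phi'/\phi=\lambda u\psi/\phi$ increases from $0$ to $(s_*+\lambda)\E[\sigma]>1$ on $[0,u_*)$. So there is $\tau\in(0,u_*)$ with $\tau\phi'(\tau)=\phi(\tau)$. Set $\rho=\tau/\phi(\tau)$. The theorem on singular inversion \cite[Theorem VI.6 and its proof]{FS} applies to any series with positive coefficients having such a point $\tau$ inside its disc of convergence. It states that $\omega$ has radius of convergence $\rho$, and that it continues analytically at every point of the circle $|t|=\rho$ except $\rho$. Near $\rho$, it is a convergent real power series in $\sqrt{1-t/\rho}$, of the form $\tau-\gamma\sqrt{1-t/\rho}+\cdots$ with $\gamma>0$.

The function $\phi(\omega)$ does not vanish, since $\phi(\omega)=0$ would force $\omega=t\phi(\omega)=0$, whereas $\phi(0)>0$. Hence, for $\eta>0$ small enough, $b$ is analytic and bounded on the disc $|t|\le\rho e^\eta$ slit along $[\rho,\rho e^\eta]$. By \eqref{eq-var}, the coefficient of $\sqrt{1-t/\rho}$ in its expansion at $\rho$ is negative. Decreasing $\eta$ if needed, we find that $J(y)=\pi^{-1}\operatorname{Im}b(\rho e^y+i0)$ is bounded on $(0,\eta]$ and satisfies $J(y)\ge c_0\sqrt y$, with $c_0>0$. Cauchy's formula on the boundary of the slit disc gives
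\begin{equation}\label{eq-moment}
\rho^jb_j=\int_0^\eta e^{-jy}J(y)\,dy+O(e^{-\eta j}).
\end{equation}

\begin{lem}\label{le-hankel}
There is an integer $K\ge2$ such that, for every $m\ge1$ and for $\ell=Km^4$, we have $b_j>0$ for all $j\ge\ell$, and the matrix
\[
\bigl(b_{\ell(q+p(m+1))}\bigr)_{0\le p<m,\ 1\le q\le m}
\]
is invertible.
\end{lem}

\begin{proof}
The integral in \eqref{eq-moment} is at least a positive constant times $j^{-3/2}$, which proves the first claim for $K$ large.

Replacing $b_j$ by $\rho^jb_j$ only rescales the rows and the columns of the matrix. Call the resulting matrix $M$, and let $M_0$ be the matrix obtained by keeping only the integral in \eqref{eq-moment}. Write $\xi_i=e^{-\ell y_i}$. The integral form of the Cauchy--Binet formula and Vandermonde's identity give
\[
\det M_0=\int_{0<y_1<\dots<y_m<\eta}\ \prod_{i<j}(\xi_i-\xi_j)(\xi_i^{m+1}-\xi_j^{m+1})\prod_{i=1}^m\xi_iJ(y_i)\,dy_i.
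\]
The integrand is positive. Restrict the integral to $y_i\in[2i/\ell,(2i+1)/\ell]$, which is possible for $K$ large. In this region $\xi_i\ge e^{-3m}$, and $\xi_j\le\xi_i/e$ for $i<j$. Each pair $i<j$ then contributes a factor at least $e^{-3m(m+2)}/4$, and the integral of $J$ over each interval is at least $c_0\ell^{-3/2}$. Therefore
\[
\det M_0\ge e^{-c_1m^4}\ell^{-3m/2}.
\]
The entries of $M_0$ are bounded and those of $M-M_0$ are $O(e^{-\eta\ell})$, so
\[
|\det M-\det M_0|\le m!\,c_2^m\,e^{-\eta\ell}.
\]
The constants $c_1$ and $c_2$ depend neither on $m$ nor on $K$. For $K$ large enough, the first bound exceeds the second for every $m\ge1$.
\end{proof}

We now select some pairs of successive customers. Let $m$ and $\ell$ be as in Lemma \ref{le-hankel}, and assume that $n_0=n-m(m+1)\ell$ is non-negative. Set $n_i=n_0+i\ell$ for $0\le i\le m(m+1)$. For $i<m(m+1)$, let $\delta_i\in\R^n$ be the vector with coordinate $-1$ at customer $n_i$, coordinate $+1$ at customer $n_i+1$, and $0$ elsewhere.

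For $0\le k\le m$, we call the index $\bar k=k(m+1)$ the \emph{node} $k$. Note that $n_{\bar m}=n$. The $m$ indices lying strictly between two successive nodes are called \emph{controls}. Given a small real vector $\theta$ indexed by the controls, put
\[
s(\theta)=(s_*,\dots,s_*)+\sum_i\theta_i\delta_i\ \in(0,\infty)^n.
\]
For $0\le k<l\le m$, and with $s=s(\theta)$, define
\[
g_{kl}(\theta)=\bigl(T_{s_{n_{\bar l}-1}}\cdots T_{s_{n_{\bar k}+2}}\,v\bigr)(0).
\]
Differentiate \eqref{eq-L} in the directions attached to nodes $0<k_1<\dots<k_d<m$ and to node $0$. By Lemma \ref{le-rank}, each differentiation replaces two successive operators by the map $f\mapsto f(0)v$. Hence
\begin{equation}\label{eq-chain}
\bigl(\partial_{\delta_0}\partial_{\delta_{\bar k_1}}\cdots\partial_{\delta_{\bar k_d}}L_n\bigr)(s(\theta))
=A\,g_{0k_1}(\theta)g_{k_1k_2}(\theta)\cdots g_{k_dm}(\theta),
\end{equation}
where $A=(T^{n_0}1)(0)>0$. The controls allow us to move all the $g_{kl}$ independently.

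\begin{lem}\label{le-open}
The image of $\theta\mapsto(g_{kl}(\theta))_{0\le k<l\le m}$ contains a non-empty open subset of $\R^{m(m+1)/2}$.
\end{lem}

\begin{proof}
We show that the Jacobian matrix at $\theta=0$ has full row rank. By Lemma \ref{le-rank},
\[
\frac{\partial g_{kl}}{\partial\theta_i}(0)=b_{\ell(i-\bar k)}\,b_{\ell(\bar l-i)}\qquad\text{if }\bar k<i<\bar l,
\]
and the derivative is zero otherwise. Let the $l$-th group of rows consist of the pairs $(k,l)$ with $k<l$. Let the $l$-th group of columns consist of the controls $i=(l-1)(m+1)+q$ with $1\le q\le m$. The matrix is then block triangular. Writing $p=l-1-k$, its $l$-th diagonal block is
\[
\bigl(b_{\ell(q+p(m+1))}\,b_{\ell(m+1-q)}\bigr)_{0\le p<l,\ 1\le q\le m}.
\]
Up to non-zero factors on the columns, this block consists of $l$ rows of the invertible matrix of Lemma \ref{le-hankel}. So every diagonal block has full row rank, and the whole matrix does too.
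\end{proof}

It remains to remove the special functions. Denote by $H_{s,D}(y)$ the homogeneous part of degree $D$ of the Taylor series of $y\mapsto L_n(s+y)$.

\begin{lem}\label{le-taylor}
Assume that an expression of arity $\kappa$, depth $\Delta$ and size $N$ represents $L_n$. Then, for every $D\ge1$ and every $s\in(0,\infty)^n$, we have $H_{s,D}\in\cC((N+D)^C,3\Delta+4)$, where $C$ depends only on $\kappa$ and $\Delta$.
\end{lem}

\begin{proof}
First take $s$ in the open set where the expression is valid. Replace the variable number $i$ by $s_i+\varepsilon y_i$. Replace each holomorphic function by its Taylor polynomial of degree $D$, centered at the value that its arguments take at $s$. Such a polynomial has a circuit of depth $3$ and size $(D+1)^{O(\kappa)}$. By induction on the vertices, the new output agrees with $L_n(s+\varepsilon y)$ modulo $\varepsilon^{D+1}$. It is a polynomial of degree at most $(N+D)^\Delta$ in $\varepsilon$. Its coefficient of $\varepsilon^D$, which is $H_{s,D}(y)$, is thus a linear combination of its values at $(N+D)^\Delta+1$ constants $\varepsilon$. This gives a circuit of the announced size and depth.

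The function $L_n$ is analytic on $(0,\infty)^n$, so (A) extends the conclusion to every $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-main}]
Suppose that an expression of arity $\kappa$, depth $\Delta$ and size $N$ represents $L_n$. Set
\[
w=\lfloor n^{1/13}\rfloor,\qquad d=\lfloor(\log w)/100\rfloor,\qquad m=dw^2+1.
\]
We have $m(m+1)\ell=O(w^{12}d^6)$, so the construction above applies for $n$ large. Name the entries of $X_1,\dots,X_d$ as $x_1,\dots,x_{m-1}$, listing first those of $X_1$, then those of $X_2$, and so on. Let $I_j$ be the set of indices of the entries of $X_j$. For any real array $g=(g_{kl})_{0\le k<l\le m}$, define
\[
Q_g(x)=\sum_{k_1\in I_1,\dots,k_d\in I_d}g_{0k_1}g_{k_1k_2}\cdots g_{k_dm}\;x_{k_1}\cdots x_{k_d}.
\]
Let $Y_0=\delta_0$ and $Y_j=\sum_{k\in I_j}x_k\delta_{\bar k}$. By \eqref{eq-chain} and the polarization identity,
\[
A\,Q_{g(\theta)}(x)=(\partial_{Y_0}\cdots\partial_{Y_d}L_n)(s(\theta))
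=\sum_{I\subset\{0,\dots,d\}}(-1)^{d+1-|I|}H_{s(\theta),d+1}\Bigl(\sum_{j\in I}Y_j\Bigr).
\]
The last sum has $2^{d+1}\le n$ terms, and in each of them every variable of $H_{s(\theta),d+1}$ is replaced by $0$, $\pm1$ or some $\pm x_k$. This operation can be carried out on circuits and commutes with limits. Lemma \ref{le-taylor} therefore gives
\[
Q_{g(\theta)}\in\cC\bigl((N+n)^{C'},\Delta'\bigr),
\]
where $\Delta'$ depends only on $\Delta$, and $C'$ only on $\kappa$ and $\Delta$.

By Lemma \ref{le-open} and (A), the polynomial $Q_g$ belongs to this same set for \emph{every} real array $g$. Choose $g$ with entries $0$ and $1$ as follows. For $k\in I_1$, set $g_{0k}=1$ if $x_k$ is in the first row. For $k\in I_j$ and $l\in I_{j+1}$, set $g_{kl}=1$ if the column number of $x_k$ is the row number of $x_l$. For $k\in I_d$, set $g_{km}=1$ if $x_k$ is in the first column. All other entries are zero. Then $Q_g=\IMM_{w,d}$.

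Theorem \ref{th-lst} yields $(N+n)^{C'}\ge w^{d^c}$, where $c>0$ depends only on $\Delta$. Hence $N\ge n^{(\log n)^{c/2}}$ for $n$ large. The statement for $\Psi_n$ follows from Lemma \ref{le-path}, after decreasing $c$.
\end{proof}

\section{Dyck Polynomials and the Determinant}

For a fixed integer $\nu\ge1$, define
\[
R_n^{(\nu)}(z_0,\dots,z_{n-1})=\sum_{\alpha\in\D_n}\prod_{i=0}^{n-1}\binom{\alpha_i+\nu-1}{\alpha_i}z_i^{\alpha_i}.
\]
For $\nu=1$ this is the polynomial $R_n$ of \cite{DM}. By \cite[Corollary 4.2]{DM}, for exponential services of parameter $\mu$ one has $\Psi_n=z_0\cdots z_nR_n/C_n$, with $z_i=(\lambda+\mu)/(\lambda+\mu+s_i)$.

The reduction of Section 4 costs a factor $2^{d+1}$ and uses limits. For these polynomials we give an exact reduction, of polynomial cost for all $d$. Set
\[
e_z=\frac1{1-zu},\qquad U_zf=S(e_z^\nu f).
\]
As in Lemma \ref{le-path}, we have $R_n^{(\nu)}=(U_{z_{n-1}}\cdots U_{z_0}1)(0)$.

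Let $r\ge2$ be an integer, to be chosen later. Call \emph{filter} an operator
\[
F_yf=S^{2r-1}\bigl((1-yu)f\bigr),
\]
where $y$ is a complex constant or a variable. A \emph{program} is a product $\Pi$ of filters and of operators $U_a$ with $a$ constant. Its \emph{value} is the polynomial $(\Pi1)(0)$. By a \emph{specialization} of $R_n^{(\nu)}$ we mean the result of replacing each $z_i$ by a constant or by a constant multiple of a variable.

\begin{lem}\label{le-filter}
Consider a program with $p$ factors, fewer than $r$ of which are filters. Its value is a linear combination of $n+1$ specializations of $R_n^{(\nu)}$, for some $n\le2rp$.
\end{lem}

\begin{proof}
Factor the Taylor polynomial of degree $r-1$ of $(1-u)^{-1/\nu}$ as $\prod_{j=1}^{r-1}(1-\zeta_ju)$, with $\zeta_j\in\C$. For a new variable $\varepsilon$, we get
\[
\prod_{j=1}^{r-1}e_{\varepsilon y\zeta_j}^{\,\nu}\equiv1-\varepsilon yu\pmod{\varepsilon^r}.
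\]
We claim that
\begin{equation}\label{eq-filter}
U_0^r\,U_{\varepsilon y\zeta_{r-1}}\cdots U_{\varepsilon y\zeta_1}\equiv F_{\varepsilon y}\pmod{\varepsilon^r}.
\end{equation}
Apply the left side to $u^h$. The result is a sum over the paths which start at height $h$, make the steps $\alpha_1-1,\dots,\alpha_{r-1}-1$ followed by $r$ descents, and stay non-negative. If we ask only that the final height be non-negative, the sum becomes $S^{2r-1}(u^h\prod_je_{\varepsilon y\zeta_j}^{\,\nu})$, which is congruent to $F_{\varepsilon y}u^h$. Each path added in this way rises from a negative height to a height at least $r$. It has $\sum_j\alpha_j\ge r$, so its weight is divisible by $\varepsilon^r$. This proves \eqref{eq-filter}.

Replace each filter $F_y$ of the program by $F_{\varepsilon y}$. The value becomes a polynomial $V(\varepsilon)$ of degree less than $r$ in $\varepsilon$. By \eqref{eq-filter}, we have $V(\varepsilon)\equiv R_n^{(\nu)}(z(\varepsilon))$ modulo $\varepsilon^r$, where $n\le2rp$ and each $z_i(\varepsilon)$ is a constant or is of the form $\varepsilon y\zeta_j$. So $V(1)$ is the sum of the coefficients of $\varepsilon^0,\dots,\varepsilon^{r-1}$ in $R_n^{(\nu)}(z(\varepsilon))$. This polynomial has degree at most $n$ in $\varepsilon$, and we conclude by interpolation at $n+1$ points.
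\end{proof}

We now use programs to compute with registers, in the spirit of Ben-Or and Cleve \cite{BC}. Fix $q$, and view a series $\sum_{a=1}^qc_ae_a$ as a memory whose register $a$ contains $c_a$. A register is \emph{empty} if it contains $0$. Since $Se_a=ae_a$, we have
\begin{equation}\label{eq-diag}
F_ye_a=a^{2r-1}(1-y/a)\,e_a.
\end{equation}

\begin{lem}\label{le-reg}
Each of the following operations is performed by a program whose number of factors does not depend on $r$.
\begin{itemize}
\item[(i)] Multiply each register by a prescribed constant. This takes $q$ factors.
\item[(ii)] Let $I$ and $I'$ be disjoint sets of registers with $|I|+|I'|<q$, and assume that the registers outside $I$ are empty. Write in $I'$ prescribed linear forms, with constant coefficients, in the contents of $I$, and empty all other registers. This takes $O(q^2)$ factors.
\end{itemize}
\end{lem}

\begin{proof}
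(i) Let $\gamma_a$ be the prescribed constants. By interpolation there is a polynomial $P$ of degree at most $q$ with $P(0)=1$ and $P(1/a)=\gamma_aa^{-q(2r-1)}$ for $1\le a\le q$. Write $P(u)=\prod_{j=1}^q(1-y_ju)$, where some $y_j$ may be zero. By \eqref{eq-diag}, the program $F_{y_1}\cdots F_{y_q}$ performs the operation.

(ii) Let $a\ne k$ be two registers. By partial fractions,
\[
e_ae_k^\nu=\Bigl(\frac a{a-k}\Bigr)^\nu e_a+\frac k{k-a}\,e_k^\nu+\text{a combination of }e_k,\dots,e_k^{\nu-1}.
\]
We have $Se_k^j=k(e_k+\dots+e_k^j)$ and $F_ke_k^j=S^{2r-1}e_k^{j-1}$. Thus $F_k$ sends $e_k$ to zero and, for $j\ge2$, lowers the highest power $e_k^j$ by exactly one. It follows that
\[
F_k^{\nu-1}U_k\,e_a=p_ae_a+p_a'e_k,
\]
where the constants $p_a$ and $p'_a$ are both non-zero.

Suppose that the registers outside a set $I''$ are empty, and let $k\notin I''$. Choose any non-zero constants $\beta_a$, for $a\in I''$. Using (i), multiply each $c_a$ by $\beta_a/p_a'$, then apply $F_k^{\nu-1}U_k$, and finally divide each register $a\in I''$ by $\beta_ap_a/p_a'$. This writes $\sum_{a\in I''}\beta_ac_a$ in register $k$ and leaves the other registers unchanged. It takes $2q+\nu$ factors.

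To allow zero coefficients, first write $\sum_{a\in I}c_a$ in a spare register outside $I\cup I'$. Then fill the registers of $I'$ one at a time. At each step, give the coefficient $1$ to the registers of $I'$ already filled, and a coefficient $t$ to the spare register. The coefficient that each $a\in I$ must then receive is a constant minus $t$. We choose $t\ne0$ so that none of these vanishes. At the end, we empty $I$ and the spare register by (i).
\end{proof}

\begin{prop}\label{pr-imm}
Fix $\nu\ge1$. For all $w,d\ge1$ there is $n=O(d^2w^8)$ such that $\IMM_{w,d}$ is a linear combination of $n+1$ specializations of $R_n^{(\nu)}$.
\end{prop}

\begin{proof}
The first row of $X_1\cdots X_d$ can be computed with two vectors $c$ and $c'$ of length $w$. Start from $c=(1,0,\dots,0)$ and $c'=0$. For each matrix in turn, and for each of its entries $x$, in position $(i,j)$, add $xc_i$ to $c_j'$. When the matrix is exhausted, replace $(c,c')$ by $(c',0)$. This makes $d(w^2+1)$ instructions. Each of them applies to the vector $(c,c')$ a matrix $M+xM'$, where $M$ and $M'$ are constant and $x$ is a single variable.

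Take $q=6w+1$ and keep the vector $(c,c')$ in the registers $1,\dots,2w$. The initial memory is $U_11=e_1+\dots+e_1^\nu$, to which we apply $F_1^{\nu-1}$ and a rescaling in order to get $e_1$. An instruction is performed in three steps.
\begin{enumerate}
\item By Lemma \ref{le-reg}(ii), move the content $f_i$ of each register $i\le2w$ to both registers $i+2w$ and $i+4w$.
\item Apply $F_x$ and rescale by Lemma \ref{le-reg}(i). By \eqref{eq-diag}, the two copies become $(i+2w-x)f_i$ and $(i+4w-x)f_i$.
\item Both $f_i$ and $xf_i$ are linear combinations of these two quantities, with constant coefficients. So Lemma \ref{le-reg}(ii) writes $(M+xM')f$ in the registers $1,\dots,2w$.
\end{enumerate}
After the last instruction, empty all the registers except the first. As $e_1(0)=1$, the value of the program is $\IMM_{w,d}$.

The program has $p=O(dw^4)$ factors, and $p$ does not depend on $r$. We take $r=p+1$ and apply Lemma \ref{le-filter}.
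\end{proof}

\begin{proof}[Proof of Theorem \ref{th-det}]
By \eqref{eq-phi}, we have $a_j(s)=(-\lambda)^j\Psi^{(j)}(s+\lambda)/j!$. For $j\le n$ this is a rational function of degree $O(n)$, so it has a formula of polynomial size. Now $L_n$ is an entry of a product of $n$ matrices of order $n+1$ whose entries are such functions. If the determinant has formulas of polynomial size, then by (C) so have $L_n$ and $\Psi_n$.

Conversely, assume that $\Psi_n$, and hence $L_n$, has formulas of polynomial size. Since $\sigma>0$, the rational function $\Psi$ vanishes at infinity. So $\Psi(s)\sim\gamma s^{-\nu}$ for some $\gamma\ne0$ and some integer $\nu\ge1$. Differentiating its Laurent series at infinity, we get
\[
a_j(1/z)=\gamma\lambda^j\binom{j+\nu-1}{j}z^{\nu+j}\bigl(1+O(z)\bigr)\qquad(z\to0).
\]
Let $Q$ be the monic denominator of $\Psi$, and let $\tilde Q(z)=z^{\deg Q}Q(\lambda+1/z)$, so that $\tilde Q(0)=1$. For $j\le n$, the function $z^{-\nu}\tilde Q(z)^{n+1}a_j(1/z)$ has no finite pole, and is a polynomial of degree $O(n)$. Therefore
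\[
L_n(1/z_0,\dots,1/z_{n-1})\prod_{i=0}^{n-1}z_i^{-\nu}\tilde Q(z_i)^{n+1}
\]
is a polynomial of degree $O(n^2)$ with a formula of polynomial size. Every $\alpha\in\D_n$ has $\sum_i\alpha_i=n$, so the homogeneous part of degree $n$ of this polynomial is $(\gamma\lambda)^nR_n^{(\nu)}$. By (B), $R_n^{(\nu)}$ has formulas of polynomial size without quotients. By Proposition \ref{pr-imm} so has $\IMM_{w,d}$, and we conclude by (C).
\end{proof}

In the same way, Proposition \ref{pr-imm} with (B) and (C) shows that $R_n$ itself has formulas of polynomial size if and only if the determinant does.

For comparison, let $W_n(x_1,\dots,x_n)$ be the generating polynomial of $\D_n$ in which an ascent ending at height $i$ has weight $x_i$. Here is the standard reason why it has small formulas. By the continued fraction of Flajolet \cite{Fl}, $W_n$ is the coefficient of $t^n$ in $P/Q$, where
\[
\begin{pmatrix}P\\Q\end{pmatrix}=
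\begin{pmatrix}0&1\\-x_1t&1\end{pmatrix}\cdots
\begin{pmatrix}0&1\\-x_nt&1\end{pmatrix}
\begin{pmatrix}1\\1\end{pmatrix}.
\]
Splitting this product of $2\times2$ matrices in halves recursively gives formulas of size $O(n^2)$ for $P$ and $Q$. Since $Q=1$ at $t=0$, the polynomial $W_n$ is also the coefficient of $t^n$ in $P\sum_{j\le n}(1-Q)^j$, and interpolation extracts it at polynomial cost. Recording the ascents by height thus gives formulas of polynomial size. Recording them by customer does not, unless the determinant has such formulas.

\paragraph{\bf Conclusion.}
These results concern formulas. They do not prevent numerical evaluation, which takes polynomially many operations by \eqref{eq-L}. Two gaps remain. The bound of Theorem \ref{th-main} is only quasi-polynomial, and it is limited by Theorem \ref{th-lst} and by the factor $2^{d+1}$ in the polarization. Also, we have proved the equivalence with the determinant only when $\Psi$ is rational. The proof stores information in poles, and we do not know how to replace them for a general non-deterministic service law.

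\end{document}
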